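\documentclass[12pt,reqno]{article}

\usepackage{amssymb,amsmath,amsthm,amsfonts}
\usepackage[margin=1in]{geometry}
\usepackage[round]{natbib}
\usepackage[colorlinks=true,urlcolor=blue,linkcolor=blue,citecolor=blue]{hyperref}

\newtheorem{thm}{Theorem}[section]
\newtheorem{cor}[thm]{Corollary}
\newtheorem{prop}[thm]{Proposition}
\newtheorem{lem}[thm]{Lemma}
\theoremstyle{definition}
\newtheorem{defn}[thm]{Definition}
\newtheorem{rem}[thm]{Remark}
\numberwithin{equation}{section}
\allowdisplaybreaks

\newcommand{\EE}{\mathbb E}
\newcommand{\NN}{\mathbb N}
\newcommand{\RR}{\mathbb R}
\newcommand{\PP}{\mathbb P}
\newcommand{\Rb}{\overline{\mathcal R}}
\newcommand{\CC}{\mathcal C}

\title{\Large\sc Inventory Models in Which\\ Finite Cost Rules Out Tightness}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Helmes, Stockbridge and Zhu found a single-item ordering policy whose long-term average cost is finite although its average expected ordering measures are not tight. That policy is deliberately wasteful, which leaves open whether anything can be gained by giving up tightness. We show that the gain can be infinite. For each $d\ge2$ and $p>0$ we give an explicit nondegenerate $d$-item diffusion model, with holding cost $|x|^p$ and a fixed cost per order, in which finite average cost is achievable from every initial level, yet every policy with tight ordering measures and every stationary Markov policy has infinite cost. The associated linear program therefore has the wrong value.

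We then consider nondegenerate, non-explosive diffusions with locally Lipschitz coefficients $b,\sigma$, an inf-compact holding cost $c_0$, and a lower semicontinuous ordering cost bounded away from zero. Suppose that finite cost is achievable and that either the ordering cost tends to infinity with the order size, locally uniformly in the pre-order level, or $|b(x)|/|x|+|\sigma(x)|^2/|x|^2=o(c_0(x))$. We prove that the linear program gives the least cost over all policies and initial levels, that every policy attaining it has tight ordering measures, and that a nonrandomized stationary Markov policy attains it. The examples show that $o$ cannot be replaced by $O$.
\end{abstract}

\section{Introduction}
This paper takes up a question raised by the example of \cite{hsz17}. We work with an inventory of $d$ items whose level $X$ takes values in $\RR^d$ and satisfies
\begin{equation}\label{dyn}
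X(t)=X(0-)+\int_0^t b(X(s))\,ds+\int_0^t\sigma(X(s))\,dW(s)+\sum_{k=1}^\infty I_{\{\tau_k\le t\}}Y_k .
\end{equation}
A \emph{policy} $(\tau,Y)$ consists of a filtered probability space carrying a $d$-dimensional Brownian motion $W$, an $\mathcal F_0$-measurable initial level $X(0-)$, stopping times $\tau_1\le\tau_2\le\cdots\le\infty$ with $\tau_k\to\infty$, and $\mathcal F_{\tau_k}$-measurable order sizes $Y_k\ge0$. Vectors are compared coordinatewise. Simultaneous orders are filled in sequence, and inside sums over $k$ the symbols $X(\tau_k-)$ and $X(\tau_k)$ denote the levels before and after order $k$. This pair lies in $\Rb=\{(y,z)\in\RR^d\times\RR^d:y\le z\}$. We write $X^0$ for the process without orders. The following assumptions are in force throughout.
\begin{description}
\item[(H1)] The coefficients $b$ and $\sigma$ are locally Lipschitz, each matrix $\sigma(x)$ is invertible, and $X^0$ does not explode.
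\item[(H2)] The holding/back-order cost rate $c_0:\RR^d\to[0,\infty)$ is inf-compact. The ordering cost $c_1:\Rb\to[k_1,\infty]$ is lower semicontinuous, with $k_1>0$.
\end{description}
The cumulative cost and the long-term average cost are
$$\CC(t)=\int_0^tc_0(X(s))\,ds+\sum_{k=1}^\infty I_{\{\tau_k\le t\}}c_1(X(\tau_k-),X(\tau_k)),\qquad J_0(\tau,Y)=\limsup_{t\to\infty}\tfrac1t\EE[\CC(t)].$$
A policy is \emph{stationary Markov} if there is a kernel $\mathbf Q$ such that, for every $t$, the conditional law given $\mathcal F_t$ of the path and the orders after time $t$ (with the clock reset at $t$) is $\mathbf Q(X(t),\cdot)$. This class contains the $(s,S)$ policies and allows randomization.

The average expected occupation and ordering measures of a policy are
$$\mu_{0,t}(\Gamma)=\tfrac1t\EE\int_0^tI_\Gamma(X(s))\,ds,\qquad
\mu_{1,t}(\Gamma)=\tfrac1t\EE\sum_{k=1}^\infty I_{\{\tau_k\le t\}}I_\Gamma(X(\tau_k-),X(\tau_k)).$$
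Put $Af=\frac12\operatorname{tr}(\sigma\sigma^TD^2f)+b\cdot\nabla f$ and $Bf(y,z)=f(z)-f(y)$. When $\EE[\CC(t)]<\infty$, It\^o's formula gives
\begin{equation}\label{ito}
\left|\int Af\,d\mu_{0,t}+\int Bf\,d\mu_{1,t}\right|\le\tfrac2t\|f\|_\infty,\qquad f\in C_c^2(\RR^d).
\end{equation}
This suggests a linear program. Call a probability measure $\mu_0$ on $\RR^d$ and a finite measure $\mu_1$ on $\Rb$ a \emph{feasible pair} if
\begin{equation}\label{adj}
\int Af\,d\mu_0+\int Bf\,d\mu_1=0,\qquad f\in C_c^2(\RR^d),
\end{equation}
and let $\Lambda\in[0,\infty]$ be the infimum of $c(\mu_0,\mu_1):=\int c_0\,d\mu_0+\int c_1\,d\mu_1$ over such pairs.

To pass from \eqref{ito} to \eqref{adj} one would like both families of measures to be tight. For $\{\mu_{0,t}\}$ this follows from $J_0<\infty$, because $c_0$ is inf-compact. The general equivalence theorem of \citet[Theorem~2.1]{ks17} assumes that $c_1$ is inf-compact too. The usual ordering costs are not, so the inventory application in Section~5 of that paper restricts the class of policies, on the grounds that good policies should not order at extreme levels. For one item, \cite{hsz18} prove $(s,S)$ optimality without such a restriction, by means of an explicit auxiliary function. \cite{hsz17} show that finite cost does not make $\{\mu_{1,t}\}$ tight. The mass that escapes in their example consists of orders of size zero, and deleting those orders lowers the cost. The example therefore does not decide whether the restriction to tight policies does any harm.

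Other multidimensional results do not decide this either. \cite{ps17} assume that the uncontrolled process is ergodic and that impulses end in a fixed compact set. \cite{crt17} use the linear program for Brownian motion with homogeneous costs, and \cite{cs24} optimize within the class of stationary relaxed singular controls.

Our purpose is to show that the restriction can be infinitely expensive, and to find conditions under which it is free. Section~\ref{sec-ex} gives models with two or more items in which $\inf J_0<\infty=\Lambda$. In these models finite cost \emph{forces} the ordering measures to be non-tight, and no stationary Markov policy has finite cost. Section~\ref{sec-pos} proves that this cannot happen if large orders are expensive, or if the coefficients grow strictly more slowly, relative to $c_0$, than they do in the examples. In particular, for $d\ge2$ and $c_1(y,z)=k_1+H(|z-y|)$ with $H$ continuous and nondecreasing, the identity $\inf J_0=\Lambda$ holds in every model if and only if $H$ is unbounded.

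Several ideas are borrowed. That nonstationary policies may beat stationary ones is classical for countable Markov decision processes \citep{fr68,ross71}, and taking a summable sequence of risks is a familiar device in that setting. The passage from a feasible pair to a relaxed stationary solution is due to \cite{ks01}; we use the embedding theorem of \cite{rost71} to obtain an ordering policy in the above sense. Our construction of a Markov policy adapts the vanishing discount method of \cite{schal93} and \cite{fkz12}.

\section{Two-Item and Three-Item Examples}\label{sec-ex}
Fix $p>0$ and put $q=p+1$. In the examples $c_0(x)=|x|^p$, and $c_1$ is any \emph{bounded} function satisfying (H2), such as $c_1\equiv k_1$. The letter $C$ denotes finite constants that depend only on the model. For $s\in\RR$ define
$$\theta(s)=s^+\wedge1,\qquad\beta(s)=\frac p2\cdot\frac{s^+}{1+s^2},\qquad S(s)=\int_0^s\big(1+(u^+)^2\big)^{p/2}du .$$
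The function $S$ is convex and satisfies $\frac12S''=\beta S'$. It equals $s$ for $s\le0$ and is comparable to $s^q$ for $s\ge1$.

\begin{defn}[{\em The Models}]\label{models}
The \emph{three-item model} has $\sigma$ equal to the identity and
$$b_1(x)=-(x_3^-)^q\,\theta(x_2-4),\quad b_2(x)=-(x_3^-)^q-\beta(x_2-4),\quad b_3(x)=-(x_1^+)^q\,\theta(4-x_2).$$
For $d>3$, keep $\sigma$ equal to the identity and add items with $b_i(x)=-x_i$, $i>3$.

For the \emph{two-item model}, write $r=r(x)=1+x_1^+$ and $\chi(s)=\theta(s)\theta(4-s)$, and set
$$b_1(x)=-(x_2^-)^q,\qquad b_2(x)=-r^q\chi(rx_2)-\beta(x_2-4),$$
$$\sigma(x)=\operatorname{diag}\big(1,\;1+r^{1+p/2}\,\theta(2-rx_2)\big).$$
\end{defn}

These models satisfy (H1). Indeed, $b_1\le0$ keeps $X_1^+$ bounded on bounded time intervals. This bounds the coefficients of $X_3$ in the three-item model and of $X_2$ in the two-item model, and hence the remaining coefficients, so there is no explosion. Moreover,
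\begin{equation}\label{growth}
|b(x)|\le C(1+|x|)^{1+p},\qquad|\sigma(x)|^2\le C(1+|x|)^{2+p}.
\end{equation}

\begin{rem}
Informally, the models work as follows. When $x_2\le0$, a very large order sets off a burst of demand which can clear all the stock at bounded expected cost. There is a small risk that the burst leaves item~2 in a region where demand is slow. Waiting for it to return accrues expected cost at a bounded rate, but the expected total is infinite. A policy in equilibrium runs this risk at a positive rate and so has infinite average cost. A policy that uses larger and larger clearances runs only a finite total risk.
\end{rem}

\begin{thm}\label{main1}
Let $d\ge2$ and $p>0$. Consider the $d$-item model of Definition~\ref{models}, with $c_0(x)=|x|^p$ and a bounded ordering cost satisfying {\rm(H2)}. Then
\begin{description}
\item[(a)] from every initial level, some nonrandomized policy has $J_0<\infty$;
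\item[(b)] $\Lambda=\infty$;
\item[(c)] if a policy has $J_0<\infty$, then $\{\mu_{1,t_n}\}$ is not tight for any sequence $t_n\to\infty$; and
\item[(d)] every stationary Markov policy, with any initial distribution, has $J_0=\infty$.
\end{description}
\end{thm}

\begin{proof}
The work is divided among the results below. Proposition~\ref{finite} gives (a) and Proposition~\ref{infeasible} gives (b). Parts (c) and (d) follow from (b) and Proposition~\ref{lower}.

When $d>3$, the policy in (a) ignores the additional items. They are Ornstein--Uhlenbeck processes, whose moments are bounded in time. The test functions used for (b) do not depend on them. It is therefore enough to write the arguments for $d=2$ and $d=3$.
\end{proof}

We begin with the cost of waiting for item~2 to be depleted.

\begin{lem}\label{wait}
In either model, let $T=\inf\{t\ge0:X^0_2(t)\le0\}$. Then $T<\infty$ a.s.\ and
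$$\EE_x\int_0^{t\wedge T}|X^0(s)|^p\,ds\le C(1+|x|)^q(1+t),\qquad x\in\RR^d,\ t\ge0.$$
\end{lem}

\begin{proof}
Assume $x_2>0$ and write $X$ for $X^0$. In both models $b_2\le-\beta(x_2-4)\le 0$ and $\sigma_{22}\ge1$, with $\sigma_{22}=1$ when $x_2\ge4$. Hence $S(X_2-4)+4$, stopped at $T$, is a nonnegative supermartingale. It follows that
\begin{equation}\label{x2}
\EE_x[X_2(s)^p;T>s]\le C(1+|x|)^q,
\end{equation}
and that $X_2$ enters $[a,\infty)$ before $T$ with probability at most $C(1+|x|)^qa^{-q}$, for $a\ge1$.

On the strip $\{0<x_2<a\}$ we have $A(a-x_2)^2\ge1$, so the mean exit time from the strip is at most $a^2$ from every starting point. By the Markov property, $X$ stays in the strip until time $s$ with probability at most $2^{-\lfloor s/(2a^2)\rfloor}$. Take $\gamma=\frac p2+\frac14$ and $a=s^{\gamma/q}$. Since $2\gamma/q<1$,
$$\PP_x(T>s)\le C(1+|x|)^qs^{-\gamma},\qquad s\ge1.$$
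Thus $T<\infty$ a.s. Because $\gamma>p/2$, for $s\ge1$ we also get
\begin{equation}\label{wbound}
\EE_x[|W(s)|^p;T>s]\le s^\gamma\PP_x(T>s)+\EE[|W(s)|^p;|W(s)|^p>s^\gamma]\le C(1+|x|)^q,
\end{equation}
and the final bound is trivial for $s<1$.

In the two-item model $X_1=x_1+W_1$ before $T$, so \eqref{x2} and \eqref{wbound} finish the proof. In the three-item model put $D(s)=\int_0^s(X_3^-(u))^q\,du$. For $s\le T$, the inequality $X_2(s)\ge0$ gives $D(s)\le x_2+W_2(s)$. Hence $|X_1(s)|\le2|x|+2|W(s)|$, and also $X_3^+(s)\le|x|+|W(s)|$. These terms are controlled by \eqref{wbound}. Finally,
$$\EE_x\int_0^{t\wedge T}(X_3^-(s))^p\,ds\le t+\EE_x[D(t\wedge T)]\le t+x_2,$$
which completes the estimate.
\end{proof}

Next we construct the clearances. Let $x^\circ=(0,-1)$ when $d=2$ and $x^\circ=(0,-1,0)$ when $d=3$.

\begin{prop}\label{clear}
In either model there is a $\delta>0$ with the following property. For each sufficiently large integer $R$ there are a level $z_R$ and a nonrandomized ordering rule, starting from $z_R$ and ending at a finite stopping time $T_R$, such that
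\begin{description}
\item[(a)] each $y$ with $y_2\le0$ satisfies $y\le z_R$ for all large $R$;
\item[(b)] $\EE[\CC(T_R)]\le C$;
\item[(c)] $\PP(X(T_R)\le x^\circ)\ge\delta$; and
\item[(d)] $\epsilon_R:=\EE[(1+|X(T_R)|)^q;X_2(T_R)>0]\to0$ as $R\to\infty$.
\end{description}
\end{prop}

\begin{proof}
Put $h=R^{-p}$, so that $hR^q=R$. In both cases (a) will be evident from the choice of $z_R$.

\emph{Three items.} Let $z_R=(R+1,0,R-1)$. At time $2h$ raise item~2 to $2R$ if it is below that level, and stop at $T_R=5h$. Let $Z=\max_i\sup_{s\le5h}|W_i(s)|$. All moments of $Z$ are bounded uniformly in $R$, and $\PP(Z>\frac12)\le6e^{-R^p/40}$.

On $[0,5h]$ we obtain in turn
$$X_1^+\le2R(1+Z),\qquad|X_3|\le CR(1+Z)^q,\qquad|X|\le CR(1+Z)^{q^2}.$$
The holding cost is thus at most $C(1+Z)^{pq^2}$, which proves (b). We claim that $X(T_R)\le x^\circ$ on $\{Z\le\frac12\}$ when $R$ is large. The claim gives (c), and with the Cauchy--Schwarz inequality it gives (d).

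On $\{Z\le\frac12\}$, every increment of each $W_i$ within $[0,5h]$ is at most $1$ in size. Before time $2h$ we have $X_2\le1$. Hence $b_1=0$, $R\le X_1\le R+2$ and $b_3\le-R^q$. As $b_3\le0$ everywhere, $X_3\le-R$ throughout $[2h,5h]$. On that interval $b_2\le-R^q$, so $X_2$ falls from $2R$ to at most $1-R$. From time $2h$ until $X_2$ reaches $5$, we have $b_1-b_2=\beta(X_2-4)\le p/4$. So $X_1-X_2\le4+p-R$ when $X_2$ reaches $5$, and therefore $X_1(5h)\le10+p-R$. The claim follows.

\emph{Two items.} Let $z_R=(8R,0)$ and place no orders. Let $T'$ be the first time at which one of the following occurs:
$$\text{(i) }X_2=-R;\qquad\text{(ii) }t\ge6h\text{ and }X_2\le0;\qquad\text{(iii) }|W_1|=R\text{ or }r(X)X_2=3.$$
Before $T'$ the drift $b_1$ can be nonzero only during $[0,6h]$, where $|b_1|\le R^q$. Thus $R\le X_1\le9R$ and $-R\le X_2\le1$ on $[0,T']$.

Consider $F(x)=2R(x_2+R)-\frac12(x_2+R)^2$. For $-R\le x_2\le1$ it satisfies $F\ge0$, $\partial_2F\ge R/2$ and $\partial_2^2F=-1$. Suppose $r\ge R$. If $rx_2\le1$ then $\sigma_{22}^2\ge R^{2+p}$, and if $1\le rx_2\le3$ then $b_2\le-R^q$. In both cases $AF\le-\frac12R^{2+p}$. Since $F(z_R)=\frac32R^2$, Dynkin's formula gives
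\begin{equation}\label{Tprime}
\EE[T']\le3h .
\end{equation}

We now bound the probability of (iii). First, $\PP(|W_1(T')|=R)\le\EE[T']/R^2\le3R^{-2-p}$. Next, fix an integer $n\ge3$ with $p(n-2)\ge4$, and let $G=(u^+)^n$ where $u=rx_2-2$. Where $x_1\ge R$ and $0<u\le1$, we have $b_1=0$, $b_2\le-r^q$, $\sigma_{22}=1$ and $0<x_2\le r$. There
$$AG\le n\,u^{n-2}r^2\big[(n-1)-r^pu\big]\le Cr^{2-p(n-2)}\le CR^{-2},$$
because the bracket is positive only for $u<(n-1)r^{-p}$. As $G(z_R)=0$, the probability that $r(X)X_2=3$ at $T'$ is at most $CR^{-2}\EE[T']$. Hence (iii) has probability at most $CR^{-2-p}$. By \eqref{Tprime}, (ii) has probability at most $\frac12$, so (i) has probability at least $\frac13$ for large $R$.

If (i) does not occur at $T'$, let $T_R=T'$. If it does, let $T_R$ be the first later time at which $|X_2+R|=R/2$, or $|W_1-W_1(T')|=R$, or a further time $10\cdot2^qh$ has passed. Then $|X|\le CR$ on $[0,T_R]$ and $\EE[T_R]\le Ch$, which proves (b). The event $X_2(T_R)>0$ requires (iii), so $\epsilon_R\le CR^{q-2-p}=C/R$. This proves (d).

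After (i) we have $b_1\le-(R/2)^q$ and $b_2=0$ until $T_R$. If the full time $10\cdot2^qh$ passes, then $X_1(T_R)\le9R+R-10R=0$, so $X(T_R)\le x^\circ$. On $[T',T_R]$ the process $X_2$ is a continuous martingale with quadratic variation at most $CR^{2+p}h=CR^2$. By the Dambis--Dubins--Schwarz theorem and Brownian scaling, the conditional probability that it never moves by $R/2$ is bounded below, uniformly in $R$. The conditional probability that $W_1$ moves by $R$ tends to $0$. This proves (c).
\end{proof}

\begin{defn}[{\em The Policy} $(\tau,Y)$]\label{policy}
Choose integers $R_i$ such that Proposition~\ref{clear} applies, with $\epsilon_R\le2^{-i}$, for all $R\ge R_i$. Wait until $X_2\le0$ and then run cycles $i=1,2,\ldots$, each having two phases.

\emph{Phase 1.} From the current level $y$, order up to $z_R$, where $R$ is the least integer with $R\ge R_i$ and $y\le z_R$. Follow the rule of Proposition~\ref{clear} until it ends.

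\emph{Phase 2.} If the level is now at most $x^\circ$, order up to $x^\circ$ and wait until $|X-x^\circ|=1$. Otherwise wait, without ordering, until $X_2\le0$.
\end{defn}

Every cycle ends in finite time at a level with $x_2\le0$, so the next one is well defined.

\begin{prop}\label{finite}
From every initial level $x$, Definition~\ref{policy} defines a policy with $J_0(\tau,Y)<\infty$.
\end{prop}

\begin{proof}
By nondegeneracy, $X^0$ started at $x^\circ$ stays in the open unit ball about $x^\circ$ during $[0,1]$ with positive probability. By Proposition~\ref{clear}(c), each cycle therefore lasts at least one unit of time with conditional probability at least some $\delta'>0$. No more than $t+1$ cycles of such length can start by time $t$. Hence the expected number of cycles started by time $t$ is at most $(t+1)/\delta'$. In particular, $\tau_k\to\infty$.

Phase~1 and the order up to $x^\circ$ have bounded conditional expected cost, so they contribute at most $C(1+t)$ to $\EE[\CC(t)]$. The waits in the unit ball contribute at most $2^pt$. By Lemma~\ref{wait}, the other kind of wait in cycle $i$ contributes at most $C2^{-i}(1+t)$, and the initial wait at most $C(1+|x|)^q(1+t)$. Summing gives $\EE[\CC(t)]\le C(1+|x|)^q(1+t)$.
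\end{proof}

We turn to the linear program. Since orders only raise the level, \eqref{adj} yields an inequality for monotone functions. Fix $\eta\in C_c^\infty(\RR)$ with $0\le\eta\le1$ and $\eta=1$ on $[-1,1]$.

\begin{lem}\label{test}
Let $(\mu_0,\mu_1)$ be feasible with $\int|x|^p\,d\mu_0<\infty$. Let $f\in C^2(\RR^d)$ be bounded and nondecreasing in each coordinate, with bounded gradient. In the two-item model assume also that $f$ is a function of $x_2$ whose derivative has compact support. If $Af$ is bounded below $\mu_0$-a.e.\ by a multiple of $-(1+|x|^p)$, then $\int Af\,d\mu_0\le0$.
\end{lem}

\begin{proof}
For $L\ge1$ let $\eta_L(x)=\prod_i\eta(x_i/L)$, and apply \eqref{adj} to $f\eta_L$. We have
$$A(f\eta_L)=\eta_LAf+fA\eta_L+\nabla f\cdot\sigma\sigma^T\nabla\eta_L .$$
By \eqref{growth}, $|A\eta_L|\le C|x|^pI_{\{|x|\ge L\}}$, whose $\mu_0$-integral tends to $0$. The last term is uniformly $O(1/L)$ in the three-item model and vanishes for large $L$ in the two-item model. Since $\mu_1$ is finite, $\int B(f\eta_L)\,d\mu_1\to\int Bf\,d\mu_1\ge0$. Fatou's lemma completes the proof.
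\end{proof}

\begin{prop}\label{infeasible}
In either model, no feasible pair satisfies $\int|x|^p\,d\mu_0<\infty$.
\end{prop}

\begin{proof}
Suppose there is such a pair. Let $\mathcal T=\{x_2>4\}$ for two items and $\mathcal T=\{x_2>4,\ x_3>0\}$ for three items. We first show that $\mu_0(\mathcal T)=0$. On $\mathcal T$, $\sigma$ is the identity, $b_2=-\beta(x_2-4)$ and, for three items, $b_3=0$.

Take a smooth nondecreasing $g$ with $g(s)=s$ on $[0,1]$ and $g$ constant on $[2,\infty)$. For $L\ge1$ and $s\ge0$ put $S_L(s)=S(L)\,g(S(s)/S(L))$. Then $S_L\le CL^q$ and
$$\tfrac12S_L''-\beta S_L'=\frac{g''(S/S(L))\,(S')^2}{2S(L)} .$$
The right side vanishes outside $[L,2L]$, by convexity of $S$, and has size at most $CL^{p-1}$. On $\mathcal T$ define $H_L=S_L(x_2-4)$ for two items, and $H_L=S_L(x_2-4)\,L\,g(x_3/L)$ for three. In both cases
$$|AH_L|\le CL^pI_{\{|x|\ge L\}}\quad\text{on }\mathcal T.$$
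Given $\epsilon>0$, choose a smooth convex $\varphi$ that vanishes on $(-\infty,\epsilon]$ and has $\varphi'\le1$ and $\varphi''>0$ on $(\epsilon,\infty)$. Let $f=\varphi(H_L)$ on $\mathcal T$ and $f=0$ elsewhere. This function vanishes near $\partial\mathcal T$, and on $\mathcal T$
$$Af=\varphi'(H_L)AH_L+\tfrac12\varphi''(H_L)|\nabla H_L|^2 .$$
Lemma~\ref{test} applies and gives
$$\int_{\mathcal T}\varphi''(H_L)|\nabla H_L|^2\,d\mu_0\le C\int_{\{|x|\ge L\}}|x|^p\,d\mu_0\longrightarrow0 .$$
On each bounded subset of $\mathcal T$, $H_L$ eventually equals $H_\infty=S(x_2-4)$, respectively $H_\infty=S(x_2-4)x_3$. This function is positive with nonzero gradient. By Fatou's lemma $\mu_0(\mathcal T\cap\{H_\infty>\epsilon\})=0$. As $\epsilon$ is arbitrary, $\mu_0(\mathcal T)=0$.

\emph{Two items.} For $a<4$ and $n\ge3$, let $f$ be a nondecreasing $C^2$ function of $x_2$ that equals $((x_2-a)^+)^n$ for $x_2\le4$ and is constant for $x_2\ge5$. First take $a>0$. On $\{a<x_2\le4\}$, the factor $\chi(rx_2)$ is nonzero only if $r\le4/a$, so $|b_2|\le(4/a)^q$. As $\sigma_{22}\ge1$, we get $Af>0$ on this set when $n$ is large, while $Af=0$ for $x_2\le a$. Lemma~\ref{test} gives $\mu_0(x_2>a)=0$, and so $\mu_0(x_2>0)=0$. Now take $a<0$ and $n=3$. Since $b_2=0$ on $\{x_2\le0\}$, we have $Af>0$ on $\{a<x_2\le0\}$. Thus $\mu_0(x_2>a)=0$ for every $a$, which is absurd.

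\emph{Three items.} Fix $L>0$ and let $f(x)=g_1(x_2-4)g_2(x_3)$. Here $g_1(s)=e^{-1/s}I_{\{s>0\}}$, and $g_2$ is a nondecreasing $C^2$ function equal to $((s+L)^+)^n$ for $s\le0$ and constant for $s\ge1$, with $n\ge3$. On $\Gamma=\{x_2>4,\ -L<x_3\le0\}$ we have $b_3=0$ and $|b_2|\le L^q+p$. With $s=x_2-4$, it follows that on $\Gamma$
$$\frac{Af}{f}\ge\frac1{2s^4}-\frac1{s^3}-\frac{L^q+p}{s^2}+\frac{n(n-1)}{2L^2}.$$
For large $n$ this is positive for all $s>0$. Outside $\Gamma\cup\mathcal T$ we have $Af=0$, so Lemma~\ref{test} gives $\mu_0(\Gamma)=0$. Letting $L\to\infty$ yields $\mu_0(x_2>4)=0$, and hence $b_1=0$ $\mu_0$-a.e.

Finally, let $\ell(s)=1/(1+e^{-s})$ and apply Lemma~\ref{test} to $f(x)=\int_{-\infty}^{x_1}\ell(s)\eta(s/L)\,ds$. As $L\to\infty$, $\partial_1^2f$ converges boundedly to $\ell'(x_1)$. So $\int\ell'(x_1)\,d\mu_0\le0$, contradicting $\ell'>0$.
\end{proof}

The last ingredient holds in every model. We use the resolvent
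$$Ug(x)=\EE_x\int_0^\infty e^{-s}g(X^0(s))\,ds .$$
Under (H1), $U1=1$ and $Ug$ is continuous for every bounded Borel function $g$; the latter is a consequence of the strong Feller property \citep[Chapters~7 and~10]{sv79}.

\begin{prop}\label{lower}
Assume only {\rm(H1)} and {\rm(H2)}. Suppose a policy is stationary Markov, or has $\{\mu_{1,t_n}\}$ tight for some $t_n\to\infty$. Then $J_0\ge\Lambda$.
\end{prop}

\begin{proof}
We may assume $J_0<\infty$. Then $\{\mu_{0,t}:t\ge1\}$ is tight, and the masses of $\mu_{1,t}$, $t\ge1$, are bounded. If $\{\mu_{1,t_n}\}$ is tight, any weak limit point of $(\mu_{0,t_n},\mu_{1,t_n})$ is feasible by \eqref{ito}. Its cost is at most $J_0$ by lower semicontinuity.

Now let the policy be stationary Markov, and choose $t_n\to\infty$ with $\mu_{0,t_n}\Rightarrow\mu_0$. As $\mathbf Q$ is only measurable, we first strengthen this convergence. Cut $[0,t]$ at the integers and at the ordering times. The expected number of pieces is $O(t)$. Each has length at most $1$, and on each $X$ evolves as $X^0$. So for a constant $M$ depending on the policy,
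$$\int g\,d\mu_{0,t}\le M\sup_xUg(x),\qquad g\ge0,\ t\ge1.$$
Let $g_j\downarrow0$ be bounded Borel functions vanishing outside a closed ball. By the strong Markov property, the supremum of $Ug_j$ equals its supremum over the ball. This tends to $0$ by Dini's theorem. Together with tightness, this shows that $\sup_{t\ge1}\int g_j\,d\mu_{0,t}\to0$ for all bounded Borel $g_j\downarrow0$. The monotone class theorem now gives $\int g\,d\mu_{0,t_n}\to\int g\,d\mu_0$ for every bounded Borel $g$.

Under $\mathbf Q(x,\cdot)$, let $P(x,\cdot)$ be the law of $X(1)$, and let $G_0(x,\cdot)$ and $G_1(x,\cdot)$ be the expected occupation and ordering measures of the time interval $(0,1]$. Both $\mu_{0,t}P$ and $\mu_{0,t}G_0$ are within $2/t$ of $\mu_{0,t}$ in total variation, and $\mu_{0,t}G_1\le\frac{t+1}t\mu_{1,t+1}$. Hence $\mu_0P=\mu_0G_0=\mu_0$. Truncating $c_0$ and $G_1c_1$ shows that $\mu_1:=\mu_0G_1$ satisfies $c(\mu_0,\mu_1)\le J_0$; in particular, $\mu_1$ is finite.

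For $f\in C_c^2(\RR^d)$, It\^o's formula gives $Pf-f=G_0Af+G_1Bf$ almost everywhere for each $\mu_{0,t}$, and therefore $\mu_0$-a.e. Integrating against $\mu_0$ gives \eqref{adj}.
\end{proof}

\section{Models in Which Tightness Costs Nothing}\label{sec-pos}
We return to a general model satisfying (H1) and (H2), with $d\ge1$. The examples combine a bounded ordering cost with fast dynamics at large levels. Each of the following conditions removes one of these features.
\begin{description}
\item[(A)] For every compact $K\subset\RR^d$, $\ \inf\{c_1(y,z):y\in K,\ z\ge y,\ |z|\ge L\}\to\infty$ as $L\to\infty$.
\item[(B)] $\displaystyle\frac{|b(x)|}{1+|x|}+\frac{|\sigma(x)|^2}{(1+|x|)^2}=o(c_0(x))$ as $|x|\to\infty$.
\end{description}
Condition (A) holds for fixed plus proportional costs with positive unit prices, whatever the dynamics. Condition (B) holds for coefficients of linear growth, whatever the costs. The examples satisfy (B) with $O$ in place of $o$.

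\begin{thm}\label{main2}
Assume {\rm(H1)}, {\rm(H2)} and either {\rm(A)} or {\rm(B)}. Suppose that some policy has $J_0<\infty$.
\begin{description}
\item[(a)] The linear program has an optimal pair, and $\Lambda$ is the minimum of $J_0$ over all policies and initial distributions.
\item[(b)] Every policy with $J_0=\Lambda$ has $\{\mu_{1,t}:t\ge1\}$ tight.
\item[(c)] For every policy with $J_0<\infty$ there is another, possibly with a different initial distribution, which has $\{\mu_{1,t}:t>0\}$ tight and has no larger long-term average cost for any pair of nonnegative lower semicontinuous cost functions.
\item[(d)] There are a Borel set $D$ and a Borel map $\xi$ on $D$ such that the stationary Markov policy ``at a level $y\in D$, order up to $\xi(y)$'' has $J_0=\Lambda$ from at least one initial level.
\item[(e)] Suppose also that $c_1$ is bounded on compact subsets of $\Rb$, and that for all $x,y$ some policy started at $x$ has a finite stopping time $\rho$ with $X(\rho)=y$ and $\EE[\CC(\rho)]<\infty$. Then the policy in {\rm(d)} has $J_0=\Lambda$ from every initial level.
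\end{description}
\end{thm}

\begin{proof}
Proposition~\ref{realize} turns feasible pairs into policies, and Proposition~\ref{closed} turns policies into feasible pairs. Together they give $\inf J_0=\Lambda<\infty$. They also give (c), since integrals of nonnegative lower semicontinuous functions are lower semicontinuous under vague convergence. Applying Proposition~\ref{closed} to the policies obtained from a minimizing sequence of pairs produces an optimal pair, and (a) follows.

If the family in (b) is not tight, there are $\epsilon>0$ and $t_n\ge1$ such that $\mu_{1,t_n}$ has mass at least $\epsilon$ outside the ball of radius $n$. Since $\mu_{1,t}\le T\mu_{1,T}$ for $1\le t\le T$, we must have $t_n\to\infty$. Proposition~\ref{closed} then gives $J_0\ge\Lambda+k_1\epsilon$. This proves (b).

Parts (d) and (e) follow from Lemma~\ref{relative} and Proposition~\ref{markov}.
\end{proof}

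By (c), budget constraints of the type considered in \cite{ks17} can be added without any loss from restricting to tight policies. The hypotheses of (e) hold, for instance, for Brownian motion with negative drift in each coordinate and finite costs of polynomial growth: wait until $X\le y$ and order up to $y$.

\begin{cor}
Let $d\ge2$ and $c_1(y,z)=k_1+H(|z-y|)$, where $H:[0,\infty)\to[0,\infty)$ is continuous and nondecreasing. Then $\inf J_0=\Lambda$ for all $b,\sigma,c_0$ satisfying {\rm(H1)} and {\rm(H2)} if and only if $H$ is unbounded. The infimum is over all policies and initial distributions.
\end{cor}

\begin{proof}
If $H$ is bounded, use Theorem~\ref{main1}. Otherwise (A) holds. Theorem~\ref{main2} then covers the case $\inf J_0<\infty$, and Proposition~\ref{realize} shows that $\Lambda=\infty$ in the remaining case.
\end{proof}

The first lemma expresses conservation of mass: without explosion, orders cannot deliver more mass to $\RR^d$ than they remove. Neither it nor the next proposition uses (A) or (B).

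\begin{lem}\label{resolvent}
Let $\mu_0$ be a probability measure and $\nu^-,\nu^+$ finite measures on $\RR^d$. Suppose $\int Af\,d\mu_0=\int f\,d\nu^--\int f\,d\nu^+$ for all $f\in C_c^2(\RR^d)$. Then
$$(\mu_0+\nu^+)U\le\mu_0+\nu^-U .$$
In particular $\nu^+(\RR^d)\le\nu^-(\RR^d)$. If these masses agree, the displayed measures are equal.
\end{lem}

\begin{proof}
Take $0\le g\in C_c^\infty(\RR^d)$. On the ball of radius $L$, the equation $f_L-Af_L=g$ with zero boundary values has a $C^2$ solution \citep[Theorem~6.14]{gt01}. Its probabilistic representation shows that $0\le f_L\uparrow Ug$.

Let $\varphi_\epsilon$ be smooth and convex, with $\varphi_\epsilon=0$ on $(-\infty,\epsilon]$ and $\varphi_\epsilon'=1$ on $[2\epsilon,\infty)$. Then $F=\varphi_\epsilon(f_L)$, extended by zero, lies in $C_c^2(\RR^d)$. On the ball,
$$AF\ge\varphi_\epsilon'(f_L)(f_L-g)\ge F-g,$$
and $AF\ge F-g$ is trivial outside it. Hence $\int F\,d(\mu_0+\nu^+)\le\int g\,d\mu_0+\int F\,d\nu^-$. Let $\epsilon\to0$ and then $L\to\infty$. The last assertions follow from $U1=1$.
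\end{proof}

We need the following case of the theorem of \cite{rost71}; see also \cite{fitz91}. Let $\zeta$ be an independent exponential time of mean one, so that $U$ is the potential kernel of $X^0$ killed at $\zeta$. \emph{If a probability measure $\nu$ and a finite measure $\nu'$ satisfy $\nu'U\le\nu U$, there is a randomized stopping time $T$ of the killed process with $\PP_\nu(X^0(T)\in\cdot\,,\ T<\zeta)=\nu'$.}

\begin{prop}\label{realize}
For each feasible pair $(\mu_0,\mu_1)$ there is a policy with $\mu_{0,t}=\mu_0$ and $\mu_{1,t}\le\mu_1$ for all $t>0$.
\end{prop}

\begin{proof}
Let $\nu^-$ and $\nu^+$ be the pre-order and post-order marginals of $\mu_1$, and let $m$ be their common mass. By Lemma~\ref{resolvent}, the measures $\nu=(\mu_0+\nu^+)/(1+m)$ and $\nu'=\nu^-/(1+m)$ satisfy
$$\nu U-\nu'U=\mu_0/(1+m).$$
Let $T$ be given by Rost's theorem. A \emph{stage} consists of running $X^0$ until $T\wedge\zeta$ and, if $T<\zeta$, ordering from $y=X^0(T)$ to a level drawn from the conditional law $\mu_1(dz\,|\,y)$.

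Start a stage with law $\nu$. Its expected ordering measure is $\mu_1/(1+m)$. By the strong Markov property, its expected occupation measure is $\nu U-\nu'U=\mu_0/(1+m)$. Since $\zeta$ has hazard rate one, this is also $\PP_\nu(X^0(\zeta)\in\cdot\,,\ \zeta\le T)$. The stage therefore ends with law $\nu$. Running stages in succession, with fresh randomness, produces a stationary sequence of stages. Let $T_n$ be the time at which stage $n$ ends, with $T_0=0$. Then $\EE[T_1]=1/(1+m)$, and by Poincar\'e recurrence $T_n\to\infty$ a.s.\ on $\{T_1>0\}$.

Choose $(s,\omega)$ with the probability law $(1+m)I_{\{0\le s<T_1(\omega)\}}\,ds\,\PP(d\omega)$, and start the clock at $s$. The event $\{s<T_1\}$ is determined by time $s$, so the later increments of $W$ are still Brownian. This defines a policy.

Fix a Borel set $\Gamma\subset\Rb$, and let $I_j$ indicate that stage $j$ ends with an order in $\Gamma$. Then
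$$t\mu_{1,t}(\Gamma)=(1+m)\sum_{j=1}^\infty\EE\int_0^{T_1}I_j\,I_{\{s\le T_j\le s+t\}}\,ds .$$
By stationarity, for $j\le n$ the $j$th expectation equals $\EE\int_{T_{n-j}}^{T_{n-j+1}}I_n\,I_{\{s\le T_n\le s+t\}}\,ds$. The first $n$ expectations thus sum to at most $t\,\EE[I_n]=t\mu_1(\Gamma)/(1+m)$. Hence $\mu_{1,t}\le\mu_1$. The same calculation for the time that stage $j$ spends in a Borel set gives $\mu_{0,t}\le\mu_0$, and both of these measures have mass one.
\end{proof}

With Proposition~\ref{lower}, this identifies $\Lambda$ in \emph{every} model as the infimal cost of the policies whose ordering measures are tight. Condition (B) enters through the next lemma.

\begin{lem}\label{ramp}
For $R\ge1$ let
$$\Phi_R(x)=\frac{\sum_i(x_i^+)^4}{R^4+\sum_ix_i^4}.$$
This function is $C^2$, takes values in $[0,1]$ and is nondecreasing in each coordinate. It tends to $0$ locally uniformly as $R\to\infty$. For fixed $R$, $\Phi_R(z)\to1$ as $|z|\to\infty$ with $z$ bounded below. Under {\rm(B)}, for each $\epsilon>0$ we have $|A\Phi_R|\le\epsilon(1+c_0)$ for all large $R$.
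\end{lem}

\begin{proof}
Only the last statement needs comment. As a function of $(R,x)\ne0$, $\Phi_R(x)$ is $C^2$ and homogeneous of degree zero. So $|A\Phi_R(x)|$ is at most a constant times
$$\frac{|b(x)|}{R+|x|}+\frac{|\sigma(x)|^2}{(R+|x|)^2}.$$
By (B), this bound is below $\epsilon c_0(x)$ outside a compact set independent of $R$. On that set it tends to zero uniformly as $R\to\infty$.
\end{proof}

\begin{prop}\label{closed}
Assume {\rm(A)} or {\rm(B)}. Let $t_n\to\infty$, and let $(\mu_0^n,\mu_1^n)$ be the measures at time $t_n$ of some policy, which may depend on $n$. Suppose $\bar c=\limsup_nc(\mu_0^n,\mu_1^n)<\infty$. Then along a subsequence $\mu_0^n\Rightarrow\mu_0$, $\mu_1^n\to\mu_1$ vaguely and $\mu_1^n(\Rb)\to M$, where $(\mu_0,\mu_1)$ is feasible and
$$c(\mu_0,\mu_1)+k_1\big(M-\mu_1(\Rb)\big)\le\bar c .$$
\end{prop}

\begin{proof}
The subsequence exists by (H2). The cost inequality follows from lower semicontinuity of the nonnegative functions $c_0$ and $c_1-k_1$. To prove feasibility, we first show that for every compact $K$,
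\begin{equation}\label{noflux}
\lim_{L\to\infty}\limsup_{n\to\infty}\mu_1^n(y\in K,\ |z|\ge L)=0 .
\end{equation}
Under (A) this is Markov's inequality. Under (B), fix $\epsilon>0$ and take $R$ with $|A\Phi_R|\le\epsilon(1+c_0)$ and $\Phi_R\le\frac14$ on $K$. Since $B\Phi_R\ge0$, It\^o's formula and localization give
$$\int B\Phi_R\,d\mu_1^n\le\frac1{t_n}+\epsilon\int(1+c_0)\,d\mu_0^n .$$
For large $L$ we have $B\Phi_R\ge\frac12$ on $\{y\in K,\ |z|\ge L\}\cap\Rb$. The left side of \eqref{noflux} is thus at most $2\epsilon(1+\bar c)$, and \eqref{noflux} follows.

Let $\nu^-$ and $\nu^+$ be the marginals of $\mu_1$. By \eqref{noflux}, the pre-order marginals of $\mu_1^n$ converge vaguely to $\nu^-$. Along a further subsequence, the post-order marginals converge vaguely to a finite measure $\tilde\nu\ge\nu^+$. By \eqref{ito}, Lemma~\ref{resolvent} applies to $\mu_0,\nu^-,\tilde\nu$. It gives $\tilde\nu(\RR^d)\le\nu^-(\RR^d)=\nu^+(\RR^d)$. Hence $\tilde\nu=\nu^+$, which proves \eqref{adj}.
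\end{proof}

Notice that mass may still escape with both $y$ and $z$ large, as it does in \cite{hsz17}. Such mass does not affect feasibility.

It remains to construct the Markov policy. Assume the hypotheses of Theorem~\ref{main2}; part (a) is now available. For $\alpha>0$, let $V_\alpha(x)$ be the infimum of $\EE\int_{[0,\infty)}e^{-\alpha t}\,d\CC(t)$ over policies started at $x$. Put
$$m_\alpha=\inf_xV_\alpha(x),\qquad w_\alpha=V_\alpha-m_\alpha,\qquad\psi_\alpha(y)=\inf_{z\ge y}\,[c_1(y,z)+w_\alpha(z)].$$
Conditionally on the past at a stopping time, the continuation of a policy is a.s.\ again a policy. Its discounted cost is thus at least any Borel minorant of $V_\alpha$, evaluated at the current level. We use no other form of dynamic programming. Applying Proposition~\ref{realize} to an optimal pair shows that $\alpha m_\alpha\le\Lambda$.

For $j\in\NN$ define
$$w^j(x)=\inf\{(j\wedge w_\alpha(x'))+j|x-x'|:\ 0<\alpha\le1/j,\ x'\in\RR^d\}.$$
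Define $\psi^j$ from $\psi_\alpha$, and $c_0^j$ from $c_0$, in the same way. These functions are nonnegative, bounded and Lipschitz. As $j\to\infty$ they increase to
$$w(x)=\liminf_{\alpha\to0,\,x'\to x}w_\alpha(x'),\qquad\psi(y)=\liminf_{\alpha\to0,\,y'\to y}\psi_\alpha(y'),\qquad\text{and}\qquad c_0,$$
where $x'=x$ and $y'=y$ are allowed in the limits.

\begin{lem}\label{relative}
The function $w$ vanishes at some point, and it is finite everywhere under the hypotheses of Theorem~\ref{main2}{\rm(e)}. There is a Borel map $\xi$ on $\{\psi<\infty\}$ with $\xi(y)\ge y$ and
\begin{equation}\label{select}
c_1(y,\xi(y))+w(\xi(y))\le\psi(y).
\end{equation}
\end{lem}

\begin{proof}
Let $K=\{c_0\le\Lambda+1\}$. For a policy started at $x$, let $\rho=\inf\{t\ge0:X(t)\in K\}$. As $\alpha m_\alpha\le\Lambda$, its discounted cost minus $m_\alpha$ is at least
\begin{equation}\label{toK}
\EE\left[\int_0^\rho e^{-\alpha s}(c_0(X(s))-\Lambda)\,ds+e^{-\alpha\rho}\inf_Kw_\alpha\right].
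\end{equation}
Here and below, terminal terms are zero when the time is infinite. Since $c_0-\Lambda\ge1$ off $K$, we get $w_\alpha\ge\alpha^{-1}\wedge\inf_Kw_\alpha$ everywhere. But $\inf w_\alpha=0$, so $\inf_Kw_\alpha=0$. By compactness, $w$ vanishes somewhere in $K$.

Under the hypotheses of (e), choose $y$ below every point of $K$. From $x$, move to $y$ and then order up to a near-minimizer of $V_\alpha$ in $K$. This bounds $w_\alpha(x)$ uniformly in $\alpha$, so $w(x)<\infty$.

Now let $\psi(y)<\infty$. Choose $\alpha_n\to0$, $y_n\to y$ and $z_n\ge y_n$ with $c_1(y_n,z_n)+w_{\alpha_n}(z_n)\to\psi(y)$. We claim that $\{z_n\}$ is bounded. Under (A) this is immediate. Under (B), fix $\epsilon>0$ and take $R$ with $|A\Phi_R|\le\epsilon(1+c_0)$ and $\Phi_R\le\frac14$ on $K$. Off $K$ we have $1+c_0\le(\Lambda+2)(c_0-\Lambda)$. Apply It\^o's formula to $e^{-\alpha s}\Phi_R(X(s))$ up to $\rho$, recall that orders cannot decrease $\Phi_R$, and use \eqref{toK}. Taking the infimum over policies started at $z$ gives
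$$\Phi_R(z)-\tfrac14\le\big(\alpha+\epsilon(\Lambda+2)\big)\,w_\alpha(z).$$
If $|z_n|\to\infty$ along a subsequence, then $\Phi_R(z_n)\to1$ along it. Since $\epsilon$ is arbitrary, $w_{\alpha_n}(z_n)\to\infty$ along it, a contradiction. This proves the claim.

By lower semicontinuity, any limit point $z$ of $\{z_n\}$ satisfies $c_1(y,z)+w(z)\le\psi(y)$. The pairs $(y,z)\in\Rb$ with $\psi(y)<\infty$ that satisfy this inequality form a Borel set with closed sections. The Arsenin--Kunugui theorem states that a Borel set with $\sigma$-compact sections has a Borel selector \citep[Theorem~18.18]{kech95}. This provides $\xi$.
\end{proof}

\begin{prop}\label{markov}
There is a Borel set $D\subset\{\psi<\infty\}$ such that ordering up to $\xi(y)$ at levels $y\in D$ defines a policy with $J_0=\Lambda$ from every $x$ with $w(x)<\infty$.
\end{prop}

\begin{proof}
Put $g_j=c_0^j+w^j$ and $h_j=\psi^j+\Lambda-1/j$. These increase to $g=c_0+w$ and $h=\psi+\Lambda$, with $h_j<h$. For a stopping time $T$, write
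$$\mathcal J_x(T;g',h')=\EE_x\left[\int_0^Te^{-s}g'(X^0(s))\,ds+e^{-T}h'(X^0(T))\right].$$
Let $v_j(x)=\inf_T\mathcal J_x(T;g_j,h_j)$ and $v=\lim_jv_j$. The limit is increasing and $0\le v\le h$. Each $v_j$ is bounded, and it is continuous because $X^0$ depends continuously on its initial level. We use the classical solution of this stopping problem \citep[Chapter~3]{shir78}: the process
$$\int_0^te^{-s}g_j(X^0(s))\,ds+e^{-t}v_j(X^0(t))$$
is a submartingale, and it is a martingale until $X^0$ enters $\{v_j=h_j\}$. The submartingale property holds in every filtration for which $W$ is a Brownian motion.

\emph{Step 1: $v\le w+\Lambda$.} Let $\alpha\le1/j$. Take a policy started at $x$ and an independent exponential time $\zeta$ of mean one, and put $\rho=\tau_1\wedge\zeta$. The discounted cost of the policy is at least
$$\EE\left[\int_0^\rho e^{-\alpha s}c_0^j(X^0(s))\,ds+e^{-\alpha\rho}\Big(m_\alpha+I_{\{\zeta<\tau_1\}}w^j(X^0(\zeta))+I_{\{\tau_1\le\zeta\}}\psi^j(X^0(\tau_1))\Big)\right].$$
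Removing the discount factors from the terms containing $c_0^j$, $w^j$ and $\psi^j$ changes this by at most $2\alpha j$. Also,
$$m_\alpha\EE[1-e^{-\alpha\rho}]\le\Lambda\,\EE[\rho]=\Lambda(1-\EE[e^{-\tau_1}]).$$
After integrating out $\zeta$, we find that the cost is at least $m_\alpha-\Lambda-2\alpha j+\mathcal J_x(\tau_1;g_j,h_j)$. Hence $w_\alpha\ge v_j-\Lambda-2\alpha j$. Continuity of $v_j$ gives $w\ge v_j-\Lambda$, and Step~1 follows.

\emph{Step 2: an optimal entrance time.} Let $D=\{v=h<\infty\}$, let $T_D$ be its entrance time, and fix $x$ with $v(x)<\infty$. For $i\ge j$, let $T_{j,i}$ be the entrance time of the closed set $\{v_i\ge h_j\}$. This set contains $\{v_i=h_i\}$, so the martingale property gives
$$v(x)\ge v_i(x)=\mathcal J_x(T_{j,i};g_i,v_i)\ge\mathcal J_x(T_{j,i};g_j,h_j).$$
As $i\to\infty$, $T_{j,i}$ decreases to the entrance time $T_j$ of $D_j=\bigcup_{i\ge j}\{v_i\ge h_j\}$. Thus $v(x)\ge\mathcal J_x(T_j;g_l,h_l)$ whenever $l\le j$.

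The sets $D_j$ decrease, and they contain $D$ because $h_j<h$. So $T_j$ increases to a stopping time $T\le T_D$. Let $j\to\infty$ and then $l\to\infty$, and use the submartingale property for the last inequality, to obtain
$$v(x)\ge\mathcal J_x(T;g,h)\ge\mathcal J_x(T;g,v)\ge v(x).$$
All terms are finite, so $X^0(T)\in D$ a.s.\ on $\{T<\infty\}$. Therefore $T=T_D$ a.s.\ and $v(x)=\mathcal J_x(T_D;g,h)$.

\emph{Step 3: the policy.} Fix $x$ with $w(x)<\infty$, and order up to $\xi(y)$ whenever the level is some $y\in D$. By \eqref{select} and Step~1,
$$h(y)\ge c_1(y,\xi(y))+v(\xi(y)),\qquad y\in D.$$
So $v$ is finite after each order, and Step~2 can be iterated. For every $n$ this gives
$$v(x)\ge\EE\left[\int_0^{\tau_n}e^{-s}(c_0+w)(X(s))\,ds+\sum_{k=1}^ne^{-\tau_k}c_1(X(\tau_k-),X(\tau_k))\right].$$
Since $c_1\ge k_1$, it follows that $\tau_n\to\infty$ a.s. The rule is therefore a policy, and it is stationary Markov.

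Let $\zeta_1<\zeta_2<\cdots$ be the points of an independent Poisson process of rate one. Letting $n\to\infty$ above and using Step~1 yields
$$w(x)+\Lambda\ge\EE[\CC(\zeta_1)+w(X(\zeta_1))].$$
By the Markov property and $w\ge0$, iteration gives
$$w(x)+n\Lambda\ge\EE[\CC(\zeta_n)]\ge\PP(\zeta_n\ge t)\,\EE[\CC(t)].$$
Take $n=\lceil(1+\epsilon)t\rceil$, divide by $t$, and let $t\to\infty$ and then $\epsilon\to0$. This shows $J_0\le\Lambda$. The reverse inequality is Theorem~\ref{main2}(a).
\end{proof}

\begin{rem}[Final Comments]
Conditions (A) and (B) are sharp for classes of models, in the senses described above. We do not claim that either is necessary in an individual model. Theorem~\ref{main2} shows that superlinear coefficients cannot be avoided in an example like those of Section~\ref{sec-ex}. For the holding cost $|x|$ and constant $\sigma$, a drift that is $o(|x|^2)$ always gives the correct linear program, while the three-item model has a drift that is $O(|x|^2)$. Degenerate diffusions and demand processes with jumps are not treated here.
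\end{rem}

\end{document}
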